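# The Write Complexity of Asynchronous Methods for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Huo and Huang proved that asynchronous SVRG, writing one of $d$ coordinates per iteration, reduces the mean squared gradient norm at rate $O(d/T)$ when the delay is $O(\sqrt d)$. We determine how far any algorithm can improve this. If an iteration overwrites $k$ coordinates and gradients arrive $\Delta<2^d$ iterations late, the optimal rate is $\Theta(\min\{1,(d/k+\Delta)/T\})$, for every $d\ge160$ and every $T$.

The lower bound covers randomized methods that receive exact derivatives, choose coordinates greedily, recombine stored vectors for free, and minimize globally over blocks. An analogous tight bound holds for low-rank updates. Both follow from one theorem: in the worst case, seeing the objective on an entire set of codimension 40 is worth only a constant number of gradient steps. Asynchronous SVRG attains the optimal rate for coordinate writes, and we remove the delay conditions from its analysis.

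## 1 Introduction

Asynchronous methods let many workers update one parameter vector without waiting for each other [2, 3]. In shared memory the atomic operation is a write to one coordinate, so Lian et al. [3] count each such write as an iteration.

Variance reduction [4] gives an $O(1/T)$ rate on smooth non-convex finite sums [5, 6]. Huo and Huang [1] carried this rate over to asynchronous SVRG (AsySVRG). Their shared-memory bound is $d$ times their distributed-memory bound, and it requires $\Delta^2=O(d)$. Later work reduced the number of component gradients under delay [7, 8], and the optimal number without delay is now known [9, 10].

These results leave the factor $d$ unexplained. A worker in [1] computes a whole gradient vector and then writes one random coordinate of it. A method that chose both the coordinate and its value carefully might need far fewer writes. There is no general rule that writes cost $d$ times as much as queries. For instance, $O(d)$ writes reveal the Hessian of a convex quadratic and solve it exactly.

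Earlier lower bounds are of two kinds. The first counts point queries. Finding a point with gradient norm $\epsilon$ takes $\Omega(\epsilon^{-2})$ queries in high dimension [11]. Recent preprints prove this for every $d\ge7$ [12], and for $d\ge6$ up to logarithms [13]. These are the closest results to ours. Placing copies of their instances on disjoint blocks is a natural route to a factor $d$ for methods that only evaluate the current iterate. But block minimization solves such a function in $O(d)$ writes, and a rescaling or a rank-one update moves all the blocks at once.

The second kind concerns compressed communication [14, 15, 16]. These bounds do contain a factor $d$. They assume zero-respecting algorithms and a compressor chosen against the algorithm, typically random sparsification.

In this paper, we construct a function that stays hard when the algorithm sees all of it on adaptively chosen lower-dimensional sets. Hiding a descending path in a landscape that slopes the other way is an idea from [17, 18, 19, 20]. The accounting for delay follows the depth argument of [21]. Our proof does not use [12, 13], but the point-query case of Theorem 1 belongs to them, and we claim no priority for hiding a path at many scales.

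Our contributions are the following.

- We prove that $\Omega(\epsilon^{-2})$ rounds are necessary even if each round reveals the objective on a whole *thin* set. Examples are exponentially many subspaces of dimension $3d/4$, and all low-rank perturbations of a matrix (Theorem 1).
- We deduce that $\Omega((d/k+\Delta)\epsilon^{-2})$ iterations are necessary with $k$-coordinate writes, and we prove the analogue for rank-$k$ writes and for every order of smoothness (Theorem 2). No relation between $d$ and $\epsilon$ is needed.
- We show that AsySVRG matches the bound for coordinate writes (Theorem 3 and Corollary 2). So the factor $d$ in [1] is optimal, while the tolerable delay rises from order $\sqrt d$ to order $d$ and no further.

## 2 Notation

We study
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
starting from $x=0$. Vectors and matrix variables carry the Euclidean norm, and derivatives carry the operator norm. The letters $c,C$ denote positive absolute constants, and subscripts show any dependence. Algorithms may be randomized and are assumed measurable.

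**Assumption 1.**

- **Lipschitz Gradient:** each $\nabla f_i$ is $L$-Lipschitz.
- **Bounded Gap:** $f(0)-\inf f\le F$.
- **Bounded Latency:** a query is answered after $\Delta$ iterations, where $0\le\Delta<2^d$.

For an integer $p\ge1$, let $\mathcal F_p$ be the class of coercive $C^\infty$ functions with gap at most $F$ whose $p$-th derivative is $L_p$-Lipschitz. We put $L_1=L$. Our lower bounds take $f_1=\dots=f_n\in\mathcal F_p$, so they hold for every $n$.

## 3 Lower Bounds for Shared-memory Architecture

In this section, we define a class of algorithms that pay only for writing and waiting, and we bound their rate from below.

### 3.1 Algorithm Description

**Algorithm 1: General write-limited method**

> Initialize the memory to zero. For $t=1,\dots,T$:
> 1. Query any set of readable points, finite or infinite.
> 2. Receive the values and all derivatives of $f_1,\dots,f_n$ at the points queried in iteration $t-\Delta$.
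> 3. Perform one write, chosen using all answers received so far.
>
> Output any point $x_{\rm out}\in\mathbb R^d$.

We consider two kinds of memory.

- **Coordinate writes.** The memory holds at most $d/4$ vectors, whose span at the start of iteration $t$ is $V_t$. A point is readable if it differs from a point of $V_t$ in at most $d/4$ coordinates. A write replaces the stored vectors by elements of $V_t$, chooses $k\le d$ positions, and overwrites those positions arbitrarily. Put $D=d/k$.
- **Rank writes.** Here $d=d_1d_2$ with $d_1\le d_2$, and the memory holds one $d_1\times d_2$ matrix $X_t$. A point is readable if it differs from $X_t$ by a matrix of rank at most $d_1/8$. A write adds any matrix of rank at most $k\le d_1$. Put $D=d_1/k$.

The first model includes snapshots, greedy coordinate selection, and iterates stored implicitly as combinations of sparsely updated vectors. For $k\le d/4$, it also includes global minimization over the best block of $k$ coordinates.

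We reduce both models to a stronger one.

**Definition 1.** Let $\zeta\sim N(0,I_d/d)$. A set $\mathcal S\subseteq\mathbb R^d$ is *$A$-thin* if, for all $x\in\mathbb R^d$ and $\lambda,r>0$,
$$\Pr\big[\operatorname{dist}(x+\lambda\zeta,\mathcal S)\le r\lambda\big]\le (Ar)^{40}.$$
In round $s$, an *$A$-thin search* chooses an $A$-thin set $\mathcal S_s$ using its earlier answers. It then receives $f$ and all its derivatives at every point of $\mathcal S_s$.

### 3.2 Convergence Analysis

**Lemma 1.** For $d\ge160$, the following sets are $1200$-thin:

(a) a union of at most $4^d$ affine subspaces of dimension at most $3d/4$;

(b) a union of at most $2^d$ translates of the set of $d_1\times d_2$ matrices of rank at most $d_1/4$.

**Theorem 1.** For all $A\ge1$ and integers $d\ge2$ and $p,R\ge1$, there is a random $f\in\mathcal F_p$ such that every $A$-thin search satisfies, with probability at least $0.9$,
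$$\inf_{x\in\mathcal S_1\cup\dots\cup\mathcal S_R}\|\nabla f(x)\|\ \ge\ c_{A,p}\,L_p^{\frac1{p+1}}\left(\frac FR\right)^{\frac p{p+1}}.$$

The construction treats one coordinate as time. A pit travels along a random path in the other coordinates. The function decreases with time on the floor of this pit and increases with time outside it.

Smoothness forces a deep pit to be wide, and a wide pit can be followed in long strides. We therefore store most of the depth in nested stationary pits, which reveal only where the moving pit has already been. The moving pit can then be narrow for a constant fraction of the time.

**Theorem 2.** Let $d\ge160$, $\Delta<2^d$ and $p,T\ge1$. For either kind of memory there is a random $f\in\mathcal F_p$ with the following property. For every instance of Algorithm 1, with probability at least $0.9$, the output and every point readable in iterations $1,\dots,T$ satisfy
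$$\|\nabla f(x)\|\ \ge\ c_p\,L_p^{\frac1{p+1}}\left(F\min\Big\{1,\frac{D+\Delta}{T}\Big\}\right)^{\frac p{p+1}}.$$
In particular, for $p=1$,
$$\|\nabla f(x)\|^2\ \ge\ c\,LF\min\Big\{1,\frac{D+\Delta}{T}\Big\}.\tag{1}$$

By averaging, each algorithm has a fixed hard function. Since (1) holds at every iterate, it also bounds the ergodic average used in [1].

Theorem 1 applies even when almost all coordinates are optimized at once.

**Corollary 1.** Let $d>40$ and $x_0=0$. Let $x_{t+1}$ globally minimize $f$ over all points that agree with $x_t$ in at least 40 coordinates, with ties broken lexicographically. For every $T\ge1$, some $f\in\mathcal F_1$ has
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge c_d\,LF/T.$$

## 4 Matching Upper Bounds for Shared-memory and Distributed-memory Architectures

In this section, we show that AsySVRG attains (1).

### 4.1 Algorithm Description

The following method is the shared-memory algorithm of [1] when $k=1$, and its distributed-memory algorithm when $k=d$.

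**Algorithm 2: AsySVRG with $k$-coordinate writes**

> For each of $S$ epochs, let $x_0=\tilde x$ be the current point and compute $\nabla f(\tilde x)$. For $t=0,\dots,m-1$:
> 1. Take a nonempty mini-batch $I_t$. For $i\in I_t$, read $\hat x_{t,i}=x_t-\sum_{j\in J(t,i)}(x_{j+1}-x_j)$.
> 2. Set $v_t=\nabla f(\tilde x)+|I_t|^{-1}\sum_{i\in I_t}\big(\nabla f_i(\hat x_{t,i})-\nabla f_i(\tilde x)\big)$.
> 3. Set $x_{t+1}=x_t-\eta\Pi_tv_t$, where $\Pi_t$ projects onto a uniformly random set of $k$ coordinates.

The mini-batches and the sets $J(t,i)\subseteq\{0,\dots,t-1\}$ of missed writes may be chosen adversarially. As in [1], the coordinates are drawn after $v_t$ is computed, independently of $v_t$ and of the past. Cheung et al. [22] study coordinate descent without this independence.

### 4.2 Convergence Analysis

**Theorem 3.** Assume the Lipschitz gradient and bounded gap conditions. If $\eta L\le1/9$ and $\eta Lmk/d\le1/6$, then for arbitrary delays within each epoch,
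$$\frac1{Sm}\sum_{s=1}^{S}\sum_{t=0}^{m-1}\mathbb E\|\nabla f(x_t^{s})\|^2\le\frac{17\,dF}{k\,\eta\,Sm},$$
where $x_t^s$ is the iterate $x_t$ of epoch $s$.

Theorems 2 and 4 of [1] use batch size $b$, step size $\eta=u_0b/(Ln^\alpha)$ and epoch length $m=\lfloor (d/k)n^\alpha/(6u_0b)\rfloor$. Their hypotheses force $u_0b<3/28$, so these parameters satisfy Theorem 3. Their conclusions therefore hold without the bounds on $\Delta$. This is consistent with Theorem 2, because the count $Sm$ omits the wait for each snapshot gradient.

**Corollary 2.** Let $d\ge160$. Under Assumption 1, for either kind of memory,
$$\inf_{\text{Algorithm 1}}\ \sup_{f_1,\dots,f_n}\ \mathbb E\|\nabla f(x_{\rm out})\|^2=\Theta\left(LF\min\Big\{1,\frac{D+\Delta}{T}\Big\}\right).$$
For coordinate writes, AsySVRG attains this rate.

Thus latency leaves the optimal iteration count unchanged in order exactly when $\Delta=O(D)$. This is the criterion for linear speedup used in [1].

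Theorem 2 is also tight for $p\ge2$. The method of Birgin et al. [23] uses derivatives up to order $p$ and reaches gradient norm $\epsilon$ in $O_p(1+FL_p^{1/p}\epsilon^{-(p+1)/p})$ steps. Each step takes $\lceil D\rceil+\Delta$ iterations of Algorithm 1.

## 5 Conclusion

We determined the optimal rate of smooth non-convex optimization when writes are sparse or of low rank and answers are delayed. In the worst case, no choice of writes improves by more than a constant factor on writing out full gradient steps piece by piece. The bounds count iterations and not component gradients, and they do not cover convex objectives. We have not optimized the thresholds 40 and 160, and the lower-bound constants are very small.

## Appendix A: Proof of Lemma 1

The density of $N(0,I_q/d)$ is at most $(d/2\pi)^{q/2}$, and the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Let $E$ be an affine subspace of codimension at least $q$. Projecting onto $q$ of its normal directions gives
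$$\Pr[\operatorname{dist}(x+\lambda\zeta,E)\le r\lambda]\le\big(r\sqrt{ed/q}\big)^q.\tag{2}$$
Take $q=\lceil d/4\rceil\ge40$, so that $4^d\le256^q$. Since probabilities are at most 1, a bound of $(1200r)^q$ suffices.

(a) A union bound gives $(512\sqrt e\,r)^q$.

(b) Let $s=\lfloor d_1/4\rfloor$. If $s=0$, apply (a). Otherwise we use the main theorem of [24]: for $s'\ge s\ge1$, every matrix has $s'$ rows such that projecting all rows onto their span has Frobenius error at most $\sqrt{(s'+1)/(s'+1-s)}$ times that of the best rank-$s$ approximation.

Take $s'=2s$. If $x+\lambda\zeta$ is within $r\lambda$ of a matrix of rank at most $s$, then some $2s$ rows leave an error of at most $\sqrt2\,r\lambda$. Fix a set of $2s$ rows and condition on their entries. The remaining block must then lie within $\sqrt2\,r\lambda$ of a fixed subspace of codimension at least $(d_1-2s)(d_2-2s)\ge d/4$.

The entries of this block are still independent Gaussians of variance $\lambda^2/d$, so (2) applies to it. There are at most $4^d$ pairs of a translate and a row set. The total probability is at most $(512\sqrt{2e}\,r)^q\le(1200r)^q$. ∎

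## Appendix B: Proof of Theorem 1

### B.1 The construction

Let $\sigma$ equal 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\sigma'(s)$ proportional to $\exp(-1/(s(1-s)))$ in between. It is smooth, $\sigma(1/2)=1/2$, and $\sigma'$ increases on $[0,1/2]$. Hence
$$\sigma(s)\le\sigma'(s)\qquad(s\le1/2).\tag{3}$$

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and call $z$ *time*. A *pit* with center $\mu$, width $w$ and depth $a\ge0$ is the function
$$y\mapsto a\,\sigma\big(\|y-\mu\|/w-1\big).$$
It vanishes on its *floor* $\{\|y-\mu\|\le w\}$ and equals $a$ outside its *footprint* $\{\|y-\mu\|\le2w\}$. Its gradient is a nonnegative multiple of $y-\mu$.

**Scales.** For $\ell\ge-1$ put $w_\ell=2^{24(7/6)^\ell}$. Comparing exponents gives, for $\ell\ge0$,
$$\frac{w_{\ell+1}}{w_\ell}=w_\ell^{1/6}\ge16,\qquad w_{\ell+3}\le w_{\ell-1}^2,\qquad \frac{w_{\ell+3}}{w_{\ell+1}}\le\frac{w_{\ell+2}}{w_{\ell-1}}.\tag{4}$$

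**Randomness.** Let $u_1,u_2,\dots$ be independent, each distributed as $N(0,I_{d-1}/d)$ conditioned on having norm at most 2. By Markov's inequality, the conditioning event has probability at least $3/4$.

**Tours.** There is one *active* pit, and there may be several *frozen* pits. The active depth grows at rate 4 per unit time, in addition to the changes below.

A call $\mathrm{Tour}(\ell,o)$ has *level* $\ell$. It starts with active width $w_\ell$ and with an active center $\bar\mu$ such that $\|\bar\mu-o\|\le w_{\ell+1}/2$. It ends in a state of the same kind.

> **$\mathrm{Tour}(\ell,o)$.** If $\ell=0$, perform step 5 only.
> 1. *Split.* Instantly create a frozen pit with center $\bar\mu$ and width $w_\ell$. Transfer to it all but $w_\ell$ of the active depth.
> 2. *Shrink* the active width to $w_{\ell-1}$.
> 3. Call $\mathrm{Tour}(\ell-1,\bar\mu)$, $M_\ell$ times in succession.
> 4. *Absorb.* Transfer the depth of the pit from step 1 back to the active pit, then delete that frozen pit.
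> 5. *Move* the active center to $\mu_i=o+\frac14w_{\ell+1}u_i$, where this is the $i$-th Move overall.
> 6. *Grow* the active width to $w_\ell$.

Steps 2, 4, 5 and 6 are the *stages of level $\ell$*, and each lasts $w_{\ell+1}$. In a stage starting at time $z_0$, a total change $Q$ is applied as $Q\,\sigma((z-z_0)/w_{\ell+1})$.

Let $\tau_\ell$ be the duration of a level-$\ell$ call and $N_\ell$ its number of Moves, so $\tau_0=w_1$ and $N_0=1$. For $\ell\ge1$ choose $M_\ell=\lceil w_{\ell+2}/\tau_{\ell-1}\rceil$. Then
$$\tau_\ell=M_\ell\tau_{\ell-1}+4w_{\ell+1},\qquad N_\ell=M_\ell N_{\ell-1}+1.$$
Induction gives $w_{\ell+2}\le\tau_\ell\le w_{\ell+2}+6w_{\ell+1}\le2w_{\ell+2}$ for $\ell\ge1$. Moreover,
$$\frac{N_\ell}{\tau_\ell}\ge\frac{N_{\ell-1}}{\tau_{\ell-1}}\big(1-4w_{\ell+1}^{-1/6}\big).$$
The infinite product of these factors is positive, so $c\tau_\ell\le N_\ell\le\tau_\ell$.

**The schedule.** Given $\Lambda\ge\tau_1$, choose $H\ge1$ with $\tau_H\le\Lambda<\tau_{H+1}$. At time 0 the active pit has center 0, and its width and depth both equal $w_{H+1}$. Perform one Shrink of level $H+1$. Then call $\mathrm{Tour}(H,0)$ exactly $\lfloor\Lambda/\tau_H\rfloor$ times. The finishing time $Z$ and the total number $N$ of Moves satisfy
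$$c\Lambda\le N\le Z\le2\Lambda\le4w_{H+3}.\tag{5}$$

Outside $[0,Z]$ the active center and width are constant. The depth behaves as follows, with dots denoting time derivatives.

- For $z\le0$, $\dot a=4\sigma(z+1)$.
- For $Z\le z\le Z+1$, $\dot a=4-4\sigma(z-Z)$.
- The depth $a_*=a(Z+1)$ is then removed in a final stage of duration $a_*\max\sigma'$, during which $|\dot a|\le1$. The pit is then deleted.

**The function.** Put $W(y)=\int_0^{\|y\|}\sigma(s/w_{H+1}-1)\,ds$, and define
$$h(z,y)=-z+4\int_{-\infty}^z\sigma(s-Z)\,ds+W(y)+\sum_{\text{pits at time }z}a\,\sigma\Big(\frac{\|y-\mu\|}{w}-1\Big).$$

The *index* of the active pit is the number of Moves begun so far. A frozen pit keeps the index that the active pit had when it was created. For $1\le i\le N$, let $\mathcal K_i$ be the closure of the set of $(z,y)$ such that $y$ lies in the footprint of a pit of index $i$ at time $z$.

Only the centers are random. Pits of index $i$, and hence $\mathcal K_i$, depend only on $u_1,\dots,u_i$.

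### B.2 Properties of the function

**Lemma 2.**

(a) During $\mathrm{Tour}(\ell,o)$, the footprints of the active pit and of all pits created in the call lie in the open ball of radius $w_{\ell+1}$ about $o$.

(b) At any point, at most two terms among $W$ and the pits have a nonzero $y$-derivative of any positive order. If there are two, they are concentric.

(c) Away from stage boundaries, every pit satisfies
$$0\le a\le Cw^2,\qquad|\dot a|\le Cw,\qquad|a^{(q)}|\le C_q\quad(q\ge2),$$
$$\|\mu^{(q)}\|+|w^{(q)}|\le C_qw^{1-q}\quad(q\ge1).$$
For $z\le Z$, the active pit also satisfies $0\le\dot a\le Ca/w$.

*Proof.* (a) By induction, the footprints in the sub-calls stay within $w_\ell$ of $\bar\mu$. In the call's own steps, all centers are within $w_{\ell+1}/2+w_\ell/2$ of $o$, and all widths are at most $w_\ell$. The claim follows from $w_{\ell+1}/2+3w_\ell<w_{\ell+1}$.

(b) The ball in (a) lies in the floor of the caller's frozen pit, or in $\{W=0\}$ if $\ell=H$. So each frozen footprint lies in $\{W=0\}$ and in the floor of every older frozen pit.

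The active footprint lies in $\{W=0\}$ and in every frozen floor, with two exceptions. During a Shrink inside a call, it is concentric with the newest frozen pit. For $z\le w_{H+2}$, it is concentric with $W$. Absorb is no exception, since the active pit stays where the last sub-call left it. The claim follows because a pit has nonzero $y$-derivatives only in its footprint and outside its floor.

(c) Consider a level-$\ell$ call. Its caller, or the initial condition if $\ell=H$, set the active depth to $w_{\ell+1}$. Each completed call returns all the depth that it splits off. So the call starts with depth at least $w_{\ell+1}$, and Split is well defined.

Throughout the call, at most $4w_{\ell+3}$ time has passed since the depth was set to $w_{\ell+1}$. So the active pit and the pits created in the call have total depth at most $17w_{\ell+3}$. In every level-$\ell$ stage, including the initial Shrink, the active pit therefore satisfies
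$$w_{\ell-1}\le w\le w_\ell\le a\le17w_{\ell+3}\le17w^2.$$

A stage changes the center and the width by at most $2w_{\ell+1}$ over a time $w_{\ell+1}\ge w$. This gives the bounds on their derivatives.

Outside Absorb, $\dot a=4\le4a/w$. During Absorb, $\dot a=4+\nu$, where the transfer rate satisfies $0\le\nu\le Cw_{\ell+3}/w_{\ell+1}$. At that time $w=w_{\ell-1}$ and $a\ge4M_\ell\tau_{\ell-1}\ge4w_{\ell+2}$. By (4), $\nu\le Ca/w\le Cw$. For $q\ge2$, we have $|a^{(q)}|\le C_qw_{\ell+3}/w_{\ell+1}^q\le C_q$.

The frozen pit has width $w_\ell$ and depth at most $17w_{\ell+3}$, and it changes only by this transfer. So it obeys the stated bounds too.

For $z\le0$ we have $w-4\le a\le w$, and for $z\ge Z$ we have $a\le17w_{H+3}+4$. The bounds in these ranges follow directly from the definitions. ∎

**Lemma 3.** The function $h$ is $C^\infty$ and coercive, and $h(0)-\inf h\le3\Lambda$. For every $q\ge2$, $\|\nabla^qh\|\le C_q$. Outside $\mathcal K_N$, $\|\nabla h\|\ge c$.

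*Proof.* **Gap.** We have $h(0)=0$ and $h\ge-z+4(z-Z-1)_++W(y)$. This proves coercivity and $h\ge-Z-1\ge-3\Lambda$.

**Smoothness.** Every transition is flat to infinite order at its endpoints. Split replaces one pit by two with the same center, width and total depth, and only pits of depth zero are deleted. So all one-sided derivatives of $h$ agree at stage boundaries.

Fix a pit and put $v=(y-\mu(z))/w(z)$. By Lemma 2(c), the derivative of $v$ of order $j$ in $(z,y)$ has norm at most $C_jw^{-j}$ wherever $\|v\|\le2$. The function $\phi=\sigma(\|v\|-1)$ is a fixed smooth function of $\|v\|^2$, and it is constant for $\|v\|\ge2$. Hence $\|\nabla^j\phi\|\le C_jw^{-j}$, with no dependence on $d$. Leibniz's rule gives, for $q\ge2$,
$$\|\nabla^q(a\phi)\|\le C_q\,(w^2w^{-q}+w\,w^{1-q}+1)\le C_q.$$

The other terms of $h$ also have bounded derivatives of these orders. At most two pits vary with time at once. With Lemma 2(b), this shows that only a bounded number of terms contribute at any point.

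**Gradient.** By continuity we may ignore stage boundaries. Let $\varrho=\|y-\mu\|/w-1$ for the active pit, and let $\gamma=\|\nabla_yh\|$. By Lemma 2(b), the $y$-gradients of the terms cannot cancel, so
$$\gamma\ge\frac aw\,\sigma'(\varrho),\qquad\gamma\ge\|\nabla W\|.$$

During Absorb, let $\tilde\phi\in[0,1]$ be the factor $\phi$ of the pit being absorbed. At other times put $\nu=\tilde\phi=0$. Since $\tilde\phi$ vanishes on the active footprint, $\tilde\phi\le\sigma(\varrho)$. We have
$$\partial_zh=-1+4\sigma(z-Z)+\dot a\,\sigma(\varrho)-\nu\tilde\phi+a\,\sigma'(\varrho)\,\partial_z\varrho.$$
Where $\sigma'(\varrho)\ne0$, we have $|\partial_z\varrho|\le(\|\dot\mu\|+2|\dot w|)/w\le C/w$. So the last term is at most $C\gamma$ in absolute value. There are four cases.

- If $z\le Z$ and $\varrho\le1/2$, then (3) and Lemma 2(c) give $\dot a\,\sigma(\varrho)\le C\gamma$. Hence $\partial_zh\le-1+C\gamma$.
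- If $0\le z\le Z$ and $\varrho\ge1/2$, then $\dot a=4+\nu$. Hence $\partial_zh\ge-1+4\sigma(\varrho)-C\gamma\ge1-C\gamma$.
- If $z\le0$ and $\varrho\ge1/2$, then $\gamma\ge\|\nabla W\|=\sigma(\varrho)\ge1/2$.
- If $z\ge Z$ and $(z,y)\notin\mathcal K_N$, then $\partial_zh=3$ for $z\le Z+1$, and $\partial_zh\ge2$ afterwards.

In each case $\max\{\gamma,|\partial_zh|\}\ge c$. ∎

### B.3 Thin sets rarely see far ahead

**Lemma 4.** Let $j\ge0$, $g>N_1$ and $i=j+g\le N$. If $\mathcal S$ is $A$-thin and depends only on $u_1,\dots,u_j$, then
$$\Pr[\mathcal S\cap\mathcal K_i\ne\emptyset]\le C_A\,g^{-9/4}.$$

*Proof.* **Step 1: one ball.** Fix an $A$-thin set $\mathcal S$ and a point $(z,y)$, and let $u$ be distributed as $u_1$. We claim that
$$\Pr\big[\operatorname{dist}((z,y+\lambda u),\mathcal S)\le r\lambda\big]\le C_A\,r^{39}.\tag{6}$$
We may assume $r\le1$. Removing the conditioning on $u$ costs a factor $4/3$. Now add $\lambda\zeta_1$ to the time coordinate, where $\zeta_1\sim N(0,1/d)$ is independent of $u$. We have $|\zeta_1|\le r$ with probability at least $r/2$, and in that case the distance grows by at most $r\lambda$. By Definition 1, the left side of (6) is at most $\frac43\cdot\frac2r\,(2Ar)^{40}$.

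**Step 2: a long unknown Move.** Let $\ell\in\{1,\dots,H\}$ be largest with $N_\ell\le g-1$. If $\ell<H$, then $g\le N_{\ell+1}\le2w_{\ell+3}$. If $\ell=H$, then $g\le4w_{H+3}$ by (5). In both cases (4) gives $w_{\ell-1}\ge\sqrt g/2$.

Every Move of level below $\ell$ belongs to a level-$\ell$ call, and the last Move of that call has level $\ell$. So any $N_\ell$ consecutive Moves include one of level at least $\ell$. Let $i'\le i$ be the last such Move, and let $\ell'\ge\ell$ be its level. Then
$$i'\ge j+2,\qquad\omega:=w_{\ell'-1}\ge\sqrt g/2.$$

Suppose Move $i'$ is step 5 of $\mathrm{Tour}(\ell',o)$, started at center $\bar\mu$. Move $i'-1$ is the last Move of its last sub-call, so
$$\mu_{i'-1}=\bar\mu+\tfrac14w_{\ell'}u_{i'-1},\qquad\mu_{i'}=o+\tfrac14w_{\ell'+1}u_{i'}.\tag{7}$$
Here $\bar\mu$, $o$ and $\mathcal S$ depend only on $u_1,\dots,u_{i'-2}$.

**Step 3: locating $\mathcal K_i$.** Put
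$$Y=\{y:\operatorname{dist}(y,[\mu_{i'-1},\mu_{i'}])\le2\omega\}\ \cup\ \{y:\|y-\mu_{i'}\|\le2w_{\ell'}\}.$$
After Move $i$ and its Grow, if any, the active pit neither moves nor widens until the next Move. So every footprint of index $i$ lies inside an active footprint from those stages.

If $i=i'$, these footprints lie in $Y$. If $i>i'$, then Move $i$ belongs to a level-$\ell$ call that started at center $\mu_{i'}$, and it occurs inside a sub-call $\mathrm{Tour}(\ell-1,\mu_{i'})$. By Lemma 2(a), the footprints lie within $w_\ell$ of $\mu_{i'}$, and so again in $Y$.

Let $\ell''\le\ell'$ be the level of Move $i$. If $\ell''<H$, pits of index $i$ exist only during the enclosing call of level $\ell''+1$. If $\ell''=H$, they exist only during $[0,Cw_{H+3}]$. Hence $\mathcal K_i\subseteq I\times Y$, for a deterministic closed interval $I$ of length at most $Cw_{\ell'+3}\le C\omega^2$.

**Step 4: covering.** The segment in $Y$ has length at most $2w_{\ell'+1}\le2\omega^2$. Take a fixed grid of times $z\in I$ with spacing at most $\omega$. Take a fixed grid of $\vartheta\in[0,1]$, including 1, with spacing at most $1/(2\omega)$. Each grid needs at most $C\omega$ points.

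Then $I\times Y$ is covered by at most $C\omega^2$ balls with centers
$$\big(z,\ (1-\vartheta)\mu_{i'-1}+\vartheta\mu_{i'}\big).$$
Their radius is $4\omega$ if $\vartheta<1/2$, and $4w_{\ell'}$ otherwise.

If $\vartheta<1/2$, condition on all directions except $u_{i'-1}$. By (7), its coefficient in the center is at least $w_{\ell'}/8$. Otherwise condition on all directions except $u_{i'}$, whose coefficient is at least $w_{\ell'+1}/8$. In both cases the radius is at most $32\omega^{-1/6}$ times the coefficient. By (6),
$$\Pr[\mathcal S\cap\mathcal K_i\ne\emptyset]\le C_A\,\omega^{2-39/6}=C_A\,\omega^{-9/2}\le C_A\,g^{-9/4}.\qquad∎$$

### B.4 Completing the proof

Fix the random seed of the search, and run it on $h$. Define counters by $j_0=0$ and
$$j_s=\max\big(\{j_{s-1}+1\}\cup\{i:\mathcal S_s\cap\mathcal K_i\ne\emptyset\}\big).$$
They increase strictly.

For $0\le j<N$, obtain $h_j$ from $h$ by replacing each pit of index greater than $j$ by its depth, which is constant in $y$. Then $h_j$ depends only on $u_1,\dots,u_j$. It equals $h$ outside the closed set $\bigcup_{i>j}\mathcal K_i$.

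Run the search on $h_j$, computing the counters from $\mathcal K_1,\dots,\mathcal K_j$ only, and stop if the run becomes undefined. If a counter equals $j$, let $\mathcal S^{(j)}$ be the next thin set chosen. If there is no such set, put $\mathcal S^{(j)}=\emptyset$. Thus $\mathcal S^{(j)}$ depends only on $u_1,\dots,u_j$.

Suppose $j_s=j<N$ in the true run. Then $\mathcal S_1,\dots,\mathcal S_s$ avoid $\bigcup_{i>j}\mathcal K_i$. By induction on the rounds, the two runs have the same answers and counters through round $s$. Hence $\mathcal S_{s+1}=\mathcal S^{(j)}$. For any integer $g_0\ge N_1$, it follows that
$$j_{s+1}-j_s\le g_0+\xi_j,\qquad\text{where}\quad \xi_j=\sum_{g_0<g\le N-j}g\,\mathbf 1\{\mathcal S^{(j)}\cap\mathcal K_{j+g}\ne\emptyset\}.$$

By Lemma 4, $\mathbb E\xi_j\le C_A\sum_{g>g_0}g^{-5/4}$. Choose $g_0$, depending only on $A$, so that this is at most $1/20$. By Markov's inequality, $\sum_{j<N}\xi_j<N/2$ with probability at least $0.9$.

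By (5), we can choose $\Lambda=C_AR\ge\tau_1$ so that $N\ge2g_0R$. Each value $j$ occurs at most once as a counter. So reaching $N$ within $R$ rounds would require $N\le g_0R+\sum_j\xi_j$, which fails on the event above. On that event $\mathcal S_1,\dots,\mathcal S_R$ miss $\mathcal K_N$, and Lemma 3 gives $\|\nabla h\|\ge c$ on all of them.

Finally, with $C_{p+1}$ from Lemma 3, set
$$f(x)=\frac F{3\Lambda}\,h(x/\lambda),\qquad\lambda^{p+1}=\frac{C_{p+1}F}{3\Lambda L_p}.$$
Then $f\in\mathcal F_p$. Thinness is invariant under dilation, so a thin search on $f$ is a thin search on $h$. The gradient bound becomes
$$\frac{cF}{3\Lambda\lambda}\ge c_{A,p}\,L_p^{\frac1{p+1}}(F/R)^{\frac p{p+1}}.\qquad∎$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We simulate a phase of $P$ iterations by one round of thin search. Let the phase consist of iterations $t_0+1,\dots,t_0+P$. The writes up to iteration $t_0+\Delta$ use only answers to queries from earlier phases. So the simulator already knows the memory at the start of each of the iterations $t_0+1,\dots,t_0+\Delta+1$.

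For coordinate writes, take $P=\Delta+1+\lfloor d/(4k)\rfloor$. Let $\mathbb R^U$ denote the vectors supported on $U\subseteq\{1,\dots,d\}$. A write to the positions $U$ gives $V_{t+1}\subseteq V_t+\mathbb R^U$. At most $d/4$ positions are overwritten between the last known state and the last query of the phase. Hence every point readable in the phase lies in
$$\bigcup_{t=t_0+1}^{t_0+\Delta+1}\ \bigcup_{|U|\le d/2}\big(V_t+\mathbb R^U\big).$$
This is a union of at most $(\Delta+1)2^d\le4^d$ subspaces of dimension at most $3d/4$. It is thin by Lemma 1(a).

For rank writes, take $P=\Delta+1+\lfloor d_1/(8k)\rfloor$. Every point readable in the phase differs from one of the $\Delta+1$ known states by a matrix of rank at most $d_1/4$. The set of all such matrices is thin by Lemma 1(b).

In either case the simulator requests this set, and can then answer every query of the phase. One more round covers the output. Since $P\ge(D+\Delta)/8$, the number of rounds is
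$$R=\lceil T/P\rceil+1\le24\max\{1,T/(D+\Delta)\}.$$
Apply Theorem 1 with $A=1200$. ∎

**Proof of Corollary 1.** Each iteration searches a union of at most $2^d$ affine subspaces of codimension 40, and this union contains both $x_t$ and $x_{t+1}$. By (2), it is $A$-thin with $A=2^{d/40}\sqrt{ed/40}$. The set of minimizers is nonempty and compact because $f$ is coercive. Apply Theorem 1 with $R=T$ and $p=1$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Fix an epoch and condition on the history before it. Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$, and put
$$\kappa=k/d,\qquad\theta=\eta Lm\kappa,\qquad G=\|\nabla f(\tilde x)\|,\qquad V=\max_{t<m}\|v_t\|_*.$$

Let $Y_t=\eta\sum_{j<t}\Pi_j|v_j|$, with absolute values taken coordinatewise. Whichever writes a read misses, $|\hat x_{t,i}-\tilde x|\le Y_t$ coordinatewise. Likewise $|x_t-\tilde x|\le Y_t$. Therefore
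$$\|v_t-\nabla f(\tilde x)\|\le L\|Y_t\|,\qquad\|\nabla f(x_t)-\nabla f(\tilde x)\|\le L\|Y_t\|.\tag{8}$$
In particular $V$ is finite, by induction on $t$.

The vectors $(\Pi_j-\kappa I)|v_j|$ are martingale differences with second moment at most $\kappa V^2$. So for $t\le m$,
$$L\|Y_t\|_*\le\eta L\big(\kappa t+\sqrt{\kappa t}\big)V\le\beta\sqrt{t/m}\;V,\qquad\text{where }\beta=\theta+\sqrt{\theta\eta L}.\tag{9}$$

The hypotheses give $\beta^2\le\theta(1/\sqrt6+1/3)^2\le0.55\,\theta$, and hence $\beta\le0.303$. By (8) and (9), $V\le G+\beta V$. It follows that
$$V\le1.44\,G,\qquad\|\nabla f(x_t)\|_*\le G+\beta V\le1.44\,G.\tag{10}$$

Now use the smoothness of $f$, the bounds (8)–(10), and $\sum_{t<m}\sqrt{t/m}\le2m/3$:
$$\begin{aligned}
\mathbb Ef(x_m)-f(\tilde x)&\le-\eta\kappa\sum_{t<m}\mathbb E\langle\nabla f(\tilde x),v_t\rangle+\frac L2\|Y_m\|_*^2\\
&\le-\frac\theta LG^2+\frac{2\theta}{3L}\beta VG+\frac{\beta^2V^2}{2L}\\
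&\le-\frac{\theta G^2}{L}(1-0.291-0.571)\ \le\ -\frac{\theta G^2}{8L}.
\end{aligned}$$
Summing over the epochs shows that the average of $\mathbb EG^2$ is at most $8LF/(\theta S)$. The theorem follows from (10), since $8\cdot1.44^2<17$. ∎

**Proof of Corollary 2.** The lower bound follows from (1). For the upper bound, put $m=\lceil D\rceil$ and $S=\lfloor T/(m+\Delta)\rfloor$. If $S=0$, output the origin, where $\|\nabla f(0)\|^2\le2LF$. Now suppose $S\ge1$.

For coordinate writes, run Algorithm 2 with $\eta=1/(12L)$, and output a uniformly random iterate. An epoch takes $\Delta$ iterations of waiting for the snapshot gradient, followed by $m$ writes that use delayed gradients. Since $1\le mk/d\le2$, Theorem 3 applies and gives the bound $204LF/S$.

For rank writes, run gradient descent with step size $1/L$, writing each step $k$ rows at a time. A step takes $m+\Delta$ iterations and decreases $f$ by at least $\|\nabla f\|^2/(2L)$. A uniformly random one of the first $S$ iterates therefore satisfies the bound $2LF/S$.

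In both cases $S\ge T/(4(D+\Delta))$, which completes the proof. ∎
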